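\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Ess}{\mathbf S}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{How Far Outside the Hilbert Space Must One Sketch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The infinite-dimensional randomised SVD approximates every Hilbert--Schmidt operator almost optimally by using sketches, such as white noise, that lie outside the Hilbert space. We ask how much of this roughness can be removed by an algorithm that chooses its sketch functionals adaptively, sees exact products with the operator and its adjoint, and stops almost surely. For operators on $L^2(\mathbb T^d)$ and sketches in $W^{-s,q}$, $1<q<\infty$, we find the exact threshold $s_*=d\min\{1/2,1-1/q\}$. If $s\le s_*$, every such algorithm does essentially no better than returning zero on some nearly rank-one operator, even under arbitrarily small positive bounds on the singular values. If $s>s_*$, the Gaussian error bound for rank $k$ and oversampling $p$ is attained with $3k+2p+O(1)$ queries, up to a factor $1+\delta$ and a failure probability $\delta$. For $q<2$ the threshold lies below the roughness of white noise, and the usual randomised SVD cannot reach it. We also show that covariance operators with any prescribed rate of eigenvalue decay, including all trace-class ones, are insufficient, whereas adaptively chosen compact ones suffice. Our algorithms are idealised, in that they inspect infinite vectors exactly.
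\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 65F55; Secondary 68Q17, 68W20, 60G20, 46E35.

\medskip
\noindent\textbf{Keywords.} Randomised SVD, sketch functionals, white noise, query lower bounds.

\section{Introduction}

This paper determines how rough the sketches used in infinite-dimensional low-rank approximation have to be. Lynch-Davies--Webb~\cite{LDW} recently analysed the randomised SVD with \emph{sketch functionals}, random test vectors that need not belong to the Hilbert space. We prove that no algorithm, however adaptive, obtains guarantees like theirs from inside the space, and we find exactly how far outside it must go in the Sobolev scale.

We begin with some background. Algorithm~\ref{alg:rsvd} is the randomised SVD of Halko--Martinsson--Tropp~\cite{HMT}, written for a Hilbert--Schmidt operator $A$ on a real separable Hilbert space $\Hi$ of infinite dimension. Its error is compared with the best rank-$k$ error $\|\Sigma_\perp\|_{HS}$, where $\Sigma_\perp=\mathrm{diag}(\sigma_{k+1},\sigma_{k+2},\dots)$.

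\begin{algorithm}
\caption{Randomised SVD}\label{alg:rsvd}
\textbf{Input:} Hilbert--Schmidt operator $A$, sketch size $\ell=k+p$\\
\textbf{Output:} approximation $\hat A$ of rank at most $\ell$
\begin{algorithmic}[1]
\State Draw sketches $\Ess=(\xi_1,\dots,\xi_\ell)$ from a law fixed in advance
\State $Q\gets\mathrm{orth}(A\Ess)$
\State $\hat A\gets Q(A^TQ)^T$
\end{algorithmic}
\end{algorithm}

Boull\'e--Townsend~\cite{BT1,BT2} take the sketches to be Gaussian vectors in $\Hi$. The covariance is then trace-class, and their bounds depend on its alignment with $A$. Kressner--Persson--Uschmajew remove this dependence by using, implicitly, Gaussian white noise.

\begin{theorem}[{\cite[Theorem 2]{KPU}}]\label{thm:kpu}
Let $p\ge2$. With independent isotropic Gaussian sketches, Algorithm~\ref{alg:rsvd} satisfies, for every Hilbert--Schmidt $A$,
\[
\E\big[\|A-\hat A\|_{HS}^2\big]\le\Big(1+\frac k{p-1}\Big)\|\Sigma_\perp\|_{HS}^2 .
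\]
\end{theorem}

The framework of~\cite{LDW} contains both approaches, as well as sub-Gaussian sketches and covariances that are compact but not trace-class. Its bounds for decaying covariances again carry an alignment factor. One might hope to remove that factor by learning a good covariance from earlier products, by power iteration, or by sampling until some test is passed. This suggests a question.
\begin{center}
\emph{Which classes of sketches support a guarantee that holds for every target operator?}
\end{center}

We allow any algorithm that adaptively queries sketches $\xi$ and sees $A\xi$ and $A^T\xi$ exactly (Definition~\ref{def:alg}). Each class considered here falls at one of two extremes. For a positive summable sequence $\rho$, let $\mathcal A_\rho$ be the set of symmetric positive semi-definite (SPSD) operators with $\sigma_i(A)\le\rho_i$ for all $i$.

\begin{definition}\label{def:suff}
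An algorithm \emph{fails on $\mathcal A_\rho$} if for every $\delta\in(0,1)$ there is a non-zero $A\in\mathcal A_\rho$ with
\begin{equation}\label{eq:fail}
\tr(A)\le(1+\delta)\|A\|_2,\qquad \Prob\big(\|A-\hat A\|_2\ge(1-\delta)\|A\|_2\big)\ge1-\delta .
\end{equation}
Let $\mathcal S$ be a class of sketches.
\begin{enumerate}
\item $\mathcal S$ is \emph{insufficient} if the following holds for every positive summable $\rho$. Any algorithm that, on inputs from $\mathcal A_\rho$, stops almost surely and queries only members of $\mathcal S$ and vectors of $\Hi$, fails on $\mathcal A_\rho$.
\item $\mathcal S$ is \emph{sufficient} if there is a constant $c$ with the following property. For all $k\ge1$, $p\ge2$ and $\delta\in(0,1)$, some algorithm makes at most $3k+2p+c$ such queries, returns $\hat A$ of rank at most $k+p$, and for every Hilbert--Schmidt $A$ satisfies
\begin{equation}\label{eq:succeed}
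\E\big[\|A-\hat A\|_{HS}^2\,\big|\,\mathcal E\big]\le(1+\delta)\Big(1+\frac k{p-1}\Big)\|\Sigma_\perp\|_{HS}^2
\end{equation}
for an event $\mathcal E$ of probability at least $1-\delta$.
\end{enumerate}
\end{definition}

In~\eqref{eq:fail} the target is almost of rank one, yet the output is hardly better than $0$. No bound is placed on the number of queries.

\begin{theorem}\label{thm:sobolev}
Let $\Hi=L^2(\mathbb T^d)$, $1<q<\infty$ and $s\in\R$. The sketches with values in $W^{-s,q}(\mathbb T^d)$ are sufficient if
\[
s>s_*=d\,\min\Big\{\frac12,\;1-\frac1q\Big\},
\]
and insufficient if $s\le s_*$.
\end{theorem}

The condition $s>s_*$ says that $W^{-s,q}$ contains either white noise or the Dirac masses. Both occur in~\cite{LDW}: after a Fourier transform, the ``low-entropy sketch'' of its Section~4.2 is a signed Dirac mass at a random point. It appears there as an example of a poor sketch, and indeed Algorithm~\ref{alg:rsvd} needs $s>d/2$ for every $q$ (Proposition~\ref{prop:nonadaptive}). With adaptivity, sketches of the same Sobolev regularity as that example are enough.

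\begin{theorem}\label{thm:cov}
\leavevmode
\begin{enumerate}
\item For any positive sequence $\eta_i\to0$, the sketches whose covariance operators satisfy $\sigma_i(C)=O(\eta_i)$ are insufficient. In particular, so are those with trace-class covariance.
\item The Gaussian sketches with compact covariance operators are sufficient.
\end{enumerate}
\end{theorem}

In the first part, the eigenvectors and the implied constant may be chosen afresh for every query. It is tempting to prove it by choosing a unit vector $v$ nearly orthogonal to the sketches and hiding $vv^T$ in the target. But a small component of an exact product can be amplified. The same reasoning would apply to compact covariances, where the conclusion is false.

The closest earlier lower bound is that of Simchowitz--El Alaoui--Recht~\cite{SER}. They show that finding or detecting a spike of fixed strength in an $n\times n$ Wigner matrix takes $\Omega(\log n)$ adaptive products. Their noise has Frobenius norm of order $\sqrt n$, so it has no Hilbert--Schmidt limit. In fact no family of matrices of a known size can give~\eqref{eq:fail}, because Gaussian sketches are then available. We hide the spike at an unknown scale, in an unknown subspace, under noise of arbitrarily small trace norm. One step, Lemma~\ref{lem:core}, adapts their truncated likelihood-ratio recursion, which builds on Price--Woodruff~\cite{PW}. Other lower bounds concern the best constant in the randomised SVD of matrices~\cite{EW}, or the absence of an adjoint~\cite{BHOT}. We know of none that concerns the regularity of adaptively chosen sketches.

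Section~2 sets up the model. Section~3 proves the lower bounds, Section~4 constructs the matching algorithms, and Section~5 concludes.

\section{Adaptive Algorithms with Sketch Functionals}

\subsection{Sketches and Their Regularity}

Fix an orthonormal basis $(e_i)$ and identify $\Hi$ with $\ell^2$. Let $P_n$ project onto the first $n$ coordinates, and put $P_n^\perp=I-P_n$. We write $\|\cdot\|$ for the norm of a vector and $\|\cdot\|_2$ for the operator norm. Our lower bounds hold in every basis.

\begin{definition}[Sketch]
A \emph{sketch} is a random sequence $\xi\in\R^{\mathbb N}$ such that $\E[\xi\xi^T]$ is the matrix of a bounded operator $C$, called its covariance operator.
\end{definition}

The map $x\mapsto\xi(x)=\sum_ix_i\xi_i$ is then bounded from $\Hi$ to $L^2(\Prob)$, so centred sketches are exactly the sketch functionals of~\cite{LDW}. We do not require centring. Thus a vector $x\in\Hi$ is a sketch, with $C=xx^T$.

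If $A$ is Hilbert--Schmidt, then $\E[\|A(P_{n'}-P_n)\xi\|^2]\le\|C\|_2\|AP_n^\perp\|_{HS}^2$ for $n'>n$. Hence $AP_n\xi$ has a mean-square limit $A\xi$. The convergence is almost sure along a subsequence depending only on $A$, so $A\xi$ may be taken to be a measurable function of $(A,\xi)$.

Let $J:\Hi\to\Hi_-$ be a continuous embedding into a separable Hilbert space with orthonormal basis $(f_i)$. We say $\xi$ \emph{has values in $\Hi_-$} if $\sum_i\xi(J^Tf_i)^2<\infty$ almost surely. White noise has this property if $J$ is Hilbert--Schmidt.

On the torus, $W^{-s,q}$ consists of the distributions $\omega$ with $(1-\Delta)^{-s/2}\omega\in L^q$. We say $\xi$ \emph{has values in $W^{-s,q}$} if there is a random element $\omega$ of that space with $\xi(f)=\langle\omega,f\rangle$ almost surely for each trigonometric polynomial $f$. We use the standard duality, embedding and Littlewood--Paley theorems for these spaces~\cite{ST}.

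\subsection{The Query Model}

\begin{definition}[Algorithm]\label{def:alg}
An algorithm with Hilbert--Schmidt input $A$ proceeds in rounds. In each round it makes a choice, as a measurable function of its own randomness and everything it has seen. Either it stops and returns a compact operator $\hat A$, or it selects the joint law of a non-empty finite family of sketches. These are drawn with fresh randomness, and the algorithm sees $\xi$, $A\xi$ and $A^T\xi$ for each of them. Each sketch counts as one query.
\end{definition}

We number the sketches $\xi_1,\xi_2,\dots$, with $\xi_t=0$ after stopping. We write $C_t$ for the covariance of $\xi_t$ under the selected law. Random vectors of $\Hi$ without moments are covered too, since the algorithm can draw them privately and then query them.

We will use the following standard fact twice.

\begin{lemma}\label{lem:cond}
Let $\gamma$ be a standard Gaussian vector in a Euclidean space. Observe finitely many linear functionals of $\gamma$, each chosen using the earlier values and randomness independent of $\gamma$. Let $\Pi$ project orthogonally onto their span. Given the observations and that randomness, $\gamma\sim\mathcal N(\Pi\gamma,I-\Pi)$.
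\end{lemma}
\begin{proof}
Induct on the number of observations. Given the past, the next functional is fixed and may be orthogonalised against the earlier ones. Orthogonal components of a standard Gaussian vector are independent.
\end{proof}

\section{Lower Bounds}

\subsection{Thin Algorithms}

The following property expresses that all the sketches of an algorithm are smaller than white noise in a common sense.

\begin{definition}
A \emph{gauge} is a sequence of SPSD matrices $\Gamma_m$, each with finitely many non-zero entries, such that $\|\Gamma_m\|_2\le1$ and $\tr(\Gamma_m)\to\infty$. An algorithm is \emph{thin} on a set of inputs if there is one gauge such that, on each of these inputs, the algorithm stops almost surely and $(\xi_t^T\Gamma_m\xi_t)_{m\ge1}$ is bounded in probability for every $t$.
\end{definition}

For $x\in\Hi$ we have $x^T\Gamma_mx\le\|x\|^2$, so queries in $\Hi$ are compatible with every gauge. For white noise, $\xi^T\Gamma_m\xi$ grows like $\tr(\Gamma_m)$.

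\subsection{Impossibility Results}

The proof of the next theorem uses two lemmas on Gaussian matrices, which we postpone to Section~\ref{sec:lemmas}.

\begin{theorem}\label{thm:main}
Let $\rho$ be positive and summable. Every algorithm that is thin on $\mathcal A_\rho$ fails on $\mathcal A_\rho$.
\end{theorem}

\begin{proof}
By shrinking and rescaling the class, we may assume that $\rho$ is non-increasing and $\rho_1=2$. Fix a small $\kappa\in(0,1)$, and put
\begin{equation}\label{eq:params}
n_m=2^{m^2},\qquad\varepsilon_m=2^{-m}n_m^{-1/2}.
\end{equation}
Pass to a subsequence of the gauge so that $\tau_m:=\tr(\Gamma_m)\ge mn_m$.

\medskip\noindent\underline{Step 1: A small background operator.}
Take the following independent matrices.
\begin{itemize}
\item $G_0$ is infinite and symmetric. Its entries on and above the diagonal are independent centred Gaussians, of variance $1$ on the diagonal and $1/2$ above it.
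\item For $m\ge1$, $G_m$ is standard Gaussian with $n_m$ rows and infinitely many columns.
\item For $m\ge1$, $Z_m$ is standard Gaussian with $n_m$ columns and finitely many rows, enough to cover the support of $\Gamma_m$.
\end{itemize}
Let $U_m=\tau_m^{-1/2}\Gamma_m^{1/2}Z_m:\R^{n_m}\to\Hi$. Gordon's bound~\cite[Proposition 10.1]{HMT} gives $\E[\|U_m\|_2]\le1+\sqrt{n_m/\tau_m}\le2$. By the Gaussian Poincar\'e inequality, the variance of $\|U_m\|_2$ is at most $1$. This proves the first of
\begin{equation}\label{eq:U}
\E[\|U_m\|_2^2]\le5,\qquad\E[\|P_NU_m\|_{HS}^2]=\frac{n_m}{\tau_m}\tr(P_N\Gamma_m)\le\frac Nm .
\end{equation}

Let $D=\mathrm{diag}(\mu_i)$ with $\mu_i=\kappa^22^{-i}\rho_{2i+1}^{1/2}/(2i)$, and define
\[
y_i=\tfrac12DG_0e_i+\sum_{m\ge1}\varepsilon_mU_mG_me_i,\qquad W=\sum_{i\ge1}\mu_i\,(y_ie_i^T+e_iy_i^T).
\]
The summands of $y_i$ are independent and centred, and $\E[\|y_i\|^2]\le\frac14\sum_j\mu_j^2+\sum_m4^{-m}\le1$. So the series for $W$ converges in trace norm almost surely. Its first $j$ terms have rank at most $2j$, whence $\E[\sigma_{2j+1}(W)]\le2\sum_{i>j}\mu_i$. By Markov's inequality,
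\[
\sum_{j\ge0}\Prob\big(\sigma_{2j+1}(W)>\kappa\rho_{2j+3}^{1/2}\big)\le\sum_{i\ge1}\frac{2i\mu_i}{\kappa\rho_{2i+1}^{1/2}}=\kappa .
\]
Therefore the event $\mathcal E=\{\sigma_i(W)\le\kappa\rho_{i+1}^{1/2}\text{ for all }i\}$ has probability at least $1-\kappa$. On it, $W^2\in\mathcal A_\rho$.

\medskip\noindent\underline{Step 2: The spike.}
Let $a_m$ be uniform on $\{\pm n_m^{-1/2}\}^{n_m}$, independent of everything else. Put
\[
v_m=U_ma_m,\qquad B_m=W+v_mv_m^T,\qquad A_m=B_m^2 .
\]
Since $v_m\sim\mathcal N(0,\Gamma_m/\tau_m)$, the variable $\|v_m\|^2$ has mean $1$ and variance at most $2/\tau_m$. Let $\mathcal E_m=\mathcal E\cap\{|\|v_m\|-1|\le\kappa\}$, so that $\liminf_m\Prob(\mathcal E_m)\ge1-\kappa$. Using $\sigma_{i}(B_m)\le\sigma_{i-1}(W)$, we have on $\mathcal E_m$
\begin{equation}\label{eq:Am}
\|A_m-v_mv_m^T\|_2=O(\kappa),\qquad\sigma_i(A_m)\le\kappa^2\rho_i\quad(i\ge2),
\end{equation}
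with an absolute implied constant. In particular $A_m\in\mathcal A_\rho$ if $\kappa$ is small.

For symmetric $B$, a query $\xi$ to $B^2$ can be answered by querying $B$ at $\xi$ and then at $B\xi\in\Hi$. From now on we regard the algorithm as acting on $B$ in this way, and $\xi_t$ denotes its queries to $B$. We compare the \emph{null run}, with $B=W$, to the \emph{planted run}, with $B=B_m$. The null run does not depend on $m$. On $\mathcal E$ it stops almost surely. Moreover, each sequence $(\xi_t^T\Gamma_m\xi_t)_m$ is bounded in probability on $\mathcal E$, by thinness and dominated convergence over $W$.

\medskip\noindent\underline{Step 3: The null run.}
When the run stops, its queries span a finite-dimensional subspace $\mathcal X\subset\R^{\mathbb N}$. Some $P_r$ is injective on $\mathcal X$. So every $\xi\in\mathcal X$ can be written as $\sum_tc_t\xi_t$ with $\sum_t|c_t|\le L_0\|DP_r\xi\|$. Here $r$ and $L_0$ are finite random variables that do not depend on $m$, and either may be increased.

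By Lemma~\ref{lem:leak}, each sequence $(\|U_m^T\xi_t\|)_m$ is bounded in probability on $\mathcal E$. Hence there are \emph{deterministic} $r$ and $L$ such that, for every $m$, with probability at least $1-2\kappa$ the null run stops and
\begin{equation}\label{eq:cone}
\|U_m^T\xi\|\le L\|DP_r\xi\|\qquad\text{for all }\xi\in\mathcal X .
\end{equation}

The output of the null run satisfies
\[
\|\hat AU_m\|_2\le\|\hat A\|_2\|P_NU_m\|_{HS}+\|\hat AP_N^\perp\|_2\|U_m\|_2 .
\]
Let $m\to\infty$ and then $N\to\infty$. By~\eqref{eq:U} and compactness of $\hat A$, we get $\|\hat AU_m\|_2\to0$ in probability on the event that the run stops. Let $\mathcal G_m$ be the event that a run stops, satisfies~\eqref{eq:cone}, and has $\|\hat AU_m\|_2\le\kappa$. For the null run we have shown that $\liminf_m\Prob(\mathcal G_m)\ge1-2\kappa$.

\medskip\noindent\underline{Step 4: The planted run.}
Fix $m$. Let $H$ be the leading $r\times r$ block of $G_0$, and let $G$ consist of the first $r$ columns of $G_m$. Condition on all other entries of the matrices in Step 1. Define
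\[
F\xi=(\mu_1\xi(e_1),\dots,\mu_r\xi(e_r);\,U_m^T\xi)\in\R^r\oplus\R^{n_m},\qquad
M_a=\begin{pmatrix}H&\varepsilon_mG^T\\ \varepsilon_mG&aa^T\end{pmatrix}.
\]
Then
\[
W=W_0+F^TM_0F,\qquad B_m=W_0+F^TM_{a_m}F,
\]
where $W_0$, $F$ and $U_m$ are fixed by the conditioning.

Both runs can therefore be simulated by one randomised strategy, which multiplies the unknown matrix by the vectors $F\xi_t$. Halt this strategy just before the span of these vectors would leave the cone $\{(z,x):\|x\|\le L\|z\|\}$. The halted simulation determines whether $\mathcal G_m$ occurs. By Lemma~\ref{lem:core}, the probabilities of $\mathcal G_m$ in the two runs differ by $o(1)$, uniformly in the conditioning.

So for some large $m$, the event $\mathcal E_m\cap\mathcal G_m$ has probability at least $1-4\kappa$ in the planted run. On this event $\|\hat Av_m\|\le\kappa$, and~\eqref{eq:Am} gives
\[
\|A_m-\hat A\|_2\ge\frac{\|A_mv_m\|-\kappa}{\|v_m\|}\ge(1-O(\kappa))\|A_m\|_2 .
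\]
By averaging, there is a realisation of $A_m$ from $\mathcal E_m$ for which this holds with probability at least $1-4\kappa$ over the algorithm alone. It has $\|A_m\|_2=1+O(\kappa)$ and $\tr(A_m)\le\|A_m\|_2+\kappa^2\sum_i\rho_i$. Taking $\kappa$ small proves~\eqref{eq:fail}.
\end{proof}

\begin{remark}
Positivity of every $\rho_i$ is needed. An operator of finite rank is recovered exactly, almost surely, by applying it to independent Gaussian vectors with an injective trace-class covariance until the images become dependent, and then applying its adjoint to a basis of their span. No rate of singular value decay can replace finite rank.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:cov}, part 1]
We may assume that $\eta$ is non-increasing with $\eta_1=1$. Then $\Gamma_m=P_m/\sum_{i\le m}\eta_i$ is a gauge. The conditional expectation of $\xi_t^T\Gamma_m\xi_t$ given the past is
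\[
\tr(\Gamma_mC_t)\le\frac{\sum_{i\le m}\sigma_i(C_t)}{\sum_{i\le m}\eta_i}\le\sup_i\frac{\sigma_i(C_t)}{\eta_i}.
\]
The right-hand side is almost surely finite and does not depend on $m$. By the conditional Markov inequality the algorithm is thin, and Theorem~\ref{thm:main} applies. For trace-class covariances, take $\eta_i=1/i$.
\end{proof}

\begin{corollary}\label{cor:hilbert}
The sketches with values in $\Hi_-$ are sufficient if the embedding $J:\Hi\to\Hi_-$ is Hilbert--Schmidt, and insufficient otherwise.
\end{corollary}

\begin{proof}
The first case follows from Theorem~\ref{thm:kpu}. In the second, scale so that $\|J\|_2\le1$ and put $g_i=J^Tf_i$. Choose $N=N(m)$ with $\sum_{i\le m}\|P_N^\perp g_i\|^2\le1$, and let $\Gamma_m=\sum_{i\le m}P_Ng_ig_i^TP_N$. Then $\Gamma_m\preceq P_NJ^TJP_N\preceq I$ and $\tr(\Gamma_m)\ge\sum_{i\le m}\|g_i\|^2-1\to\infty$. Further,
\[
\xi_t^T\Gamma_m\xi_t\le2\sum_{i\ge1}\xi_t(g_i)^2+2\sum_{i\le m}\xi_t(P_N^\perp g_i)^2 .
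\]
The first sum is almost surely finite, and the second has conditional expectation at most $\|C_t\|_2$. So the algorithm is thin.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev} for $s\le s_*$]
We have $W^{-s,q}\subset W^{-d/2,2}$. For $q\ge2$ this holds because $L^q\subset L^2$. For $q<2$ it is the Sobolev embedding, since $s+d(1/q-1/2)\le d/2$. The embedding $L^2\to W^{-d/2,2}$ is not Hilbert--Schmidt, because $\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^{-d/2}=\infty$. Apply Corollary~\ref{cor:hilbert}.
\end{proof}

\subsection{Adaptive Products with Gaussian Matrices}\label{sec:lemmas}

White noise would have $\|U_m^T\xi\|^2$ of order $n_m$. The first lemma shows that a thin algorithm stays at order $1$, because each product reveals only a small part of the range of $U_m$.

\begin{lemma}\label{lem:leak}
In the null run above, $(\|U_m^T\xi_t\|)_{m\ge1}$ is bounded in probability on $\mathcal E$, for every $t$.
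\end{lemma}

\begin{proof}
Fix $m$. We can write $W=W'+\varepsilon_m(U_mG_mD+(G_mD)^TU_m^T)$, where $W'$ and $G_mD$ are Hilbert--Schmidt and do not involve $Z_m$. Given the other matrices of Step 1, the response to a query $\xi$ is therefore determined by $\xi$ and the two products
\[
Z_m(G_mD\xi),\qquad Z_m^T(\Gamma_m^{1/2}\xi).
\]
Let $\mathcal F$ be generated by those other matrices, the information held by the algorithm when it selects the law of $\xi_t$, and these two products for all queries of earlier rounds.

By Lemma~\ref{lem:cond}, given $\mathcal F$ the matrix $Z_m$ is Gaussian with covariance at most the identity. Its mean is $Z_m-(I-Q_1)Z_m(I-Q_2)$, where $Q_1$ and $Q_2$ project onto the spans of the left and right multipliers used so far. Hence $\bar U=\E[U_m\,|\,\mathcal F]$ has rank at most $2t$. Also $\E[\|\bar U\|_2^2]\le5$, by~\eqref{eq:U} and Jensen's inequality.

Given $\mathcal F$, the sketch $\xi_t$ has covariance $C_t$ and is independent of $Z_m$. So
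\begin{align*}
\E\big[\|\bar U^T\xi_t\|^2\,\big|\,\mathcal F\big]&=\tr(\bar U^TC_t\bar U)\le2t\,\|C_t\|_2\|\bar U\|_2^2,\\
\E\big[\|(U_m-\bar U)^T\xi_t\|^2\,\big|\,\mathcal F,\xi_t\big]&\le\frac{n_m}{\tau_m}\,\xi_t^T\Gamma_m\xi_t\le\xi_t^T\Gamma_m\xi_t .
\end{align*}
Both right-hand sides are bounded in probability on $\mathcal E$ as $m$ varies. To conclude, use the inequality $\Prob(V>L,\ \E[V\,|\,\mathcal F']\le L')\le L'/L$, valid for any $V\ge0$ and any $\sigma$-algebra $\mathcal F'$.
\end{proof}

In the second lemma the block containing the spike has no noise at all. This is what permits arbitrarily fast decay in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:core}
Fix $r\in\mathbb N$ and $L>0$, and let $n=n_m$, $\varepsilon=\varepsilon_m$ be as in~\eqref{eq:params}. Let $\gamma=(H,G)$ be standard Gaussian in $\mathrm{Sym}(r)\oplus\R^{n\times r}$, with the Frobenius inner product. Let $a$ be independent and uniform on $\{\pm n^{-1/2}\}^n$. Consider a randomised adaptive strategy that multiplies an unknown matrix by vectors whose span always lies in $\{(z,x)\in\R^r\oplus\R^n:\|x\|\le L\|z\|\}$. The total variation distance between its records, including its own randomness, on
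\[
M_0=\begin{pmatrix}H&\varepsilon G^T\\ \varepsilon G&0\end{pmatrix}\qquad\text{and}\qquad M_a=\begin{pmatrix}H&\varepsilon G^T\\ \varepsilon G&aa^T\end{pmatrix}
\]
tends to $0$ as $m\to\infty$, uniformly over such strategies.
\end{lemma}

\begin{proof}
We may fix the randomness of the strategy, and skip queries that lie in the span of earlier ones. The cone contains no vector $(0,x)$ with $x\ne0$, so the remaining queries have independent $z$-components. Orthonormalise these by taking linear combinations of queries, and append queries $(z,0)$ at the end if necessary. We obtain exactly $r$ queries $(z_t,x_t)$, with $z_1,\dots,z_r$ orthonormal and $\|x_t\|\le L$. Write $\Prob_0$ and $\Prob_a$ for the laws of the record on $M_0$ and on $M_a$ with $a$ fixed. Write $\E_0$ for expectation under $\Prob_0$, and $\mathrm{av}_a$ for the average over $a$.

\medskip\noindent\underline{Step 1: The likelihood ratio.}
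Write $M_0=M(\gamma)$, which is linear in $\gamma$, and define
\[
w_t(a)=\sum_{j\le t}\langle a,x_j\rangle z_j,\qquad\Delta_t(a)=\big(-w_t(a)w_t(a)^T,\ \varepsilon^{-1}a\,w_t(a)^T\big).
\]
For $j\le t$ we have $\langle w_t(a),z_j\rangle=\langle a,x_j\rangle$, and so $M(\Delta_t(a))(z_j,x_j)=(0,aa^Tx_j)$. Thus the first $t$ responses of $M_a$ are those of $M(\gamma+\Delta_t(a))$.

Let $\Pi_t$ be the orthogonal projector with kernel $\{\gamma':M(\gamma')(z_j,x_j)=0\text{ for }j\le t\}$. It is determined by the first $t-1$ responses. The $\Pi_t$ increase from $\Pi_0=0$ to $\Pi_r=I$, the last because the $z_j$ span $\R^r$. Also $\Pi_j\Delta_t(a)=\Pi_j\Delta_j(a)$ for $j\le t$.

The first $t$ responses are equivalent, by a rule not involving $a$, to $\Pi_t(\gamma+\Delta_t(a))$. The new information in response $t$ is therefore
\[
\zeta_t=(\Pi_t-\Pi_{t-1})\gamma+\nu_t(a),\qquad\nu_t(a)=(\Pi_t-\Pi_{t-1})\Delta_t(a).
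\]
By Lemma~\ref{lem:cond}, given the past, $\zeta_t$ is Gaussian on the range of $\Pi_t-\Pi_{t-1}$ with identity covariance. Its mean is $\nu_t(a)$ under $\Prob_a$ and $0$ under $\Prob_0$. So the likelihood ratio of the first $t$ responses is
\[
\Lambda_t(a)=\exp\sum_{j\le t}\Big(\langle\nu_j(a),\zeta_j\rangle-\tfrac12\|\nu_j(a)\|^2\Big).
\]
The same expression with $\nu_j(a)+\nu_j(b)$ in place of $\nu_j(a)$ has mean $1$ under $\Prob_0$. This says that
\begin{equation}\label{eq:second}
\E_0\Big[\Lambda_t(a)\Lambda_t(b)\exp\big(-\langle\Pi_t\Delta_t(a),\Pi_t\Delta_t(b)\rangle\big)\Big]=1 .
\end{equation}

\medskip\noindent\underline{Step 2: The overlap with $a$ grows slowly.}
Put $\theta=4^m$, so that $\varepsilon^{-2}=\theta n$. Every fixed power of $\theta$ is $o(\sqrt n)$. Define
\[
E_t(a)=\big\{|\langle a,x_j\rangle|\le\theta^j/\sqrt n\text{ for all }1\le j\le t\big\}.
\]
On $E_t(a)$, for large $m$, we have $\|w_t(a)\|^2\le r\theta^{2t}/n\le1$, and hence $\|\Delta_t(a)\|^2\le2r\theta^{2t+1}$. By~\eqref{eq:second},
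\[
\E_0[\Lambda_t(a)^2\mathbf 1_{E_t(a)}]\le\exp(2r\theta^{2t+1}).
\]
The vector $x_{t+1}$ is determined by the first $t$ responses. For any fixed value of it, Hoeffding's inequality shows that $|\langle a,x_{t+1}\rangle|>\theta^{t+1}/\sqrt n$ for a fraction at most $2\exp(-\theta^{2t+2}/(2L^2))$ of all $a$. Change measure to $\Prob_0$ and apply Cauchy--Schwarz for $\mathrm{av}_a\E_0$. For $0\le t<r$ this gives
\[
\mathrm{av}_a\,\Prob_a\big(E_t(a)\setminus E_{t+1}(a)\big)\le\sqrt2\exp\Big(r\theta^{2t+1}-\frac{\theta^{2t+2}}{4L^2}\Big)\longrightarrow0 .
\]
Thus $\Phi=\mathrm{av}_a[\Lambda_r(a)\mathbf 1_{E_r(a)}]$ satisfies $\E_0[\Phi]\to1$.

\medskip\noindent\underline{Step 3: The second moment.}
On $E_r(a)\cap E_r(b)$,
\begin{align*}
\langle\Delta_r(a),\Delta_r(b)\rangle&=\langle w_r(a),w_r(b)\rangle^2+\theta n\,\langle a,b\rangle\langle w_r(a),w_r(b)\rangle\\
&\le(r\theta^{2r}/n)^2+h\sqrt n\,|\langle a,b\rangle|,
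\end{align*}
where $h=r\theta^{2r+1}/\sqrt n\to0$. For independent $a$ and $b$, the variable $\sqrt n\langle a,b\rangle$ is a normalised sum of independent signs, so $\mathrm{av}_{a,b}\exp(\sqrt n|\langle a,b\rangle|)\le2\sqrt e$. Since $\Pi_r=I$, equation~\eqref{eq:second} and Jensen's inequality give, for large $m$,
\[
\E_0[\Phi^2]\le\exp\big((r\theta^{2r}/n)^2\big)\,(2\sqrt e)^h\longrightarrow1 .
\]
So $\E_0[|\Phi-1|]\to0$. The full likelihood ratio $\mathrm{av}_a\Lambda_r(a)$ is at least $\Phi$ and has mean $1$, so it also tends to $1$ in $L^1(\Prob_0)$. All the bounds depend only on $r$, $L$ and $m$.
\end{proof}

\section{Matching Algorithms}

\subsection{Certifying a Truncation}

In computations, white noise $\xi$ is replaced by $P_N\xi$. The resulting error is analysed in~\cite[Section 2.3]{LDW}, and~\cite[Section 4.2]{KPU} gives a heuristic for choosing $N$. Theorem~\ref{thm:main} implies that no rule based on products with vectors of $\Hi$ chooses $N$ reliably for all targets. Our algorithms use a bounded number of rougher sketches for this purpose alone.

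We say that a procedure \emph{certifies} a sequence $\beta_n$ if, given any $\delta\in(0,1)$, it produces numbers $\hat\beta_n\in[0,\infty]$ such that, with probability at least $1-\delta$, we have $\hat\beta_n\to0$ and $\beta_n\le\hat\beta_n$ for all $n$. Finitely many certificates can be combined by dividing $\delta$ among them. If a step cannot be carried out because a certificate has failed, the algorithm returns $0$.

\begin{lemma}\label{lem:cert}
Let $u\in\ell^2$ be non-negative. Let $y$ be a random element of $\ell^2$ with $\Prob(|y_i|<\lambda u_i)\le\lambda$ for all $i$ and all $\lambda>0$. Then one sample of $y$ certifies $\|P_n^\perp u\|$.
\end{lemma}

\begin{proof}
Put $\hat\beta_n=\inf\{2^{-j}:j\ge1,\ \|P_n^\perp y\|\le\delta4^{-j-1}\}$, which tends to $0$. Fix $j$, let $n$ be the largest index with $\|P_n^\perp u\|>2^{-j}$, if there is one, and let $\lambda=\delta2^{-j-1}$. By Markov's inequality, with probability at least $1-2\lambda$ the indices $i>n$ with $|y_i|<\lambda u_i$ carry at most half of $\|P_n^\perp u\|^2$. In that case
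\[
\|P_{n'}^\perp y\|\ge\lambda2^{-j}/\sqrt2>\delta4^{-j-1}\qquad\text{for all }n'\le n,
\]
so the bound $2^{-j}$ is never wrongly claimed. The failure probabilities sum over $j$ to at most $\delta$.
\end{proof}

Let $g$ be white noise and $B$ be Hilbert--Schmidt. The lemma applies to $y=Bg$, with $u_i$ the norm of row $i$. So $Bg$ certifies $\|P_n^\perp B\|_{HS}$. In particular, put $D_0=\mathrm{diag}(2^{-i})$. One query $D_0g\in\Hi$ to $B$ yields $\hat\beta_N\to0$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:corner}
\|P_N^\perp BP_n\|_{HS}\le2^n\|P_N^\perp BD_0\|_{HS}\le2^n\hat\beta_N\qquad\text{for all }n,N .
\end{equation}
The difficulty lies in the remaining corner $P_n^\perp BP_n^\perp$.

\begin{proposition}\label{prop:reduce}
Let $\mathcal S$ be a class of sketches closed under passing to the subsequences of odd and of even coordinates. Suppose that a procedure with $c_0$ queries from $\mathcal S$ or $\Hi$ certifies $\|P_n^\perp BP_n^\perp\|_2$ for every symmetric Hilbert--Schmidt $B$. Then $\mathcal S$ is sufficient, with $c=2c_0+1$.
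\end{proposition}

\begin{proof}
\underline{Step 1: Choosing $N$.}
Let $B$ have entries $B_{2i-1,2j}=B_{2j,2i-1}=A_{ij}$, and zeros elsewhere. A query to $B$ amounts to two queries to $A$, and $\|P_{2n}^\perp BP_{2n}^\perp\|_2=\|P_n^\perp AP_n^\perp\|_2$. One further query gives~\eqref{eq:corner} for $A^T$. Since
\[
\|AP_N^\perp\|_2\le\min_{n\le N}\big(\|P_N^\perp A^TP_n\|_{HS}+\|P_n^\perp AP_n^\perp\|_2\big),
\]
we can certify $\|AP_N^\perp\|_2$.

Next, query the columns of $\Omega$, which are $k$ independent copies of $D_0g$. Almost surely $A\Omega$ has rank $\min\{k,\mathrm{rank}(A)\}$. If this is less than $k$, then $A\Omega$ spans the range of $A$ and we recover $A$ exactly. Otherwise $0<\sigma_k(A\Omega)/\|\Omega\|_2\le\sigma_k(A)$. Given $\epsilon\in(0,1)$, we can therefore choose $N$ such that $\|AP_N^\perp\|_2\le\epsilon\sigma_k(A)$ on an event $\mathcal E$ of probability at least $1-\delta$. Let $V_k$ contain the leading $k$ right singular vectors of $A$, and $V_\perp$ the rest. On $\mathcal E$ we have $\|V_k^TP_N^\perp\|_2\le\epsilon$.

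\medskip\noindent\underline{Step 2: The approximation.}
Run Algorithm~\ref{alg:rsvd} with independent $\mathcal N(0,P_N)$ sketches, which takes at most $2(k+p)$ queries in $\Hi$. Condition on an outcome of Step 1 in $\mathcal E$. With $\Ess_1=V_k^T\Ess$ and $\Ess_2=V_\perp^T\Ess$, the structural bound~\cite[Section 2.2]{LDW} states that
\[
\|A-\hat A\|_{HS}^2\le\|\Sigma_\perp\|_{HS}^2+\|\Sigma_\perp\Ess_2\Ess_1^\dagger\|_{HS}^2
\]
whenever $\Ess_1$ has full row rank. Here $C_{11}=V_k^TP_NV_k\succeq(1-\epsilon^2)I$, so this holds almost surely. Also $C_{21}=V_\perp^TP_NV_k=-V_\perp^TP_N^\perp V_k$ has norm at most $\epsilon$.

As in~\cite{PBK}, write $\Ess_2=C_{21}C_{11}^{-1}\Ess_1+\Ess_2'$. The columns of $\Ess_2'$ are independent centred Gaussians with covariance at most $I$, independent of $\Ess_1$. The inverse Wishart mean gives $\E[\|\Ess_1^\dagger\|_{HS}^2]=\tr(C_{11}^{-1})/(p-1)$. Hence
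\[
\E\big[\|\Sigma_\perp\Ess_2\Ess_1^\dagger\|_{HS}^2\big]\le\Big(\frac{\epsilon^2}{(1-\epsilon^2)^2}+\frac k{(1-\epsilon^2)(p-1)}\Big)\|\Sigma_\perp\|_{HS}^2 .
\]
For small $\epsilon$ this proves~\eqref{eq:succeed}.
\end{proof}

\subsection{Compact Covariance Operators}

We first learn a partition for which $B$ is nearly block tridiagonal. This is the kind of off-diagonal decay information that is assumed, under the name of dispersion, in infinite-dimensional spectral computation~\cite{SCI}. A covariance that decays slowly along the partition then nearly commutes with $B$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}, part 2]
Let $B$ be symmetric and Hilbert--Schmidt. Make one query to obtain~\eqref{eq:corner}, and condition on its success. Choose $0=N_0<N_1<\cdots$ with $2^{N_{b-2}}\hat\beta_{N_{b-1}}\le4^{-b}$ for $b\ge2$, and let block $b$ consist of the indices in $(N_{b-1},N_b]$. Write $B=B_0+E+E^T$, where $B_0$ is the block tridiagonal part and $E$ is the part below it. Block row $b$ of $E$ has Hilbert--Schmidt norm at most $4^{-b}$.

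Let $S$ equal $2^{-b}I$ on block $b$. The matrix $\tilde B=S^{-1}BS$ is obtained by multiplying block $(b,b')$ by $2^{b-b'}$. This changes the entries of $B_0$ by factors in $[1/2,2]$, shrinks those of $E^T$, and leaves block row $b$ of $E$ with norm at most $2^{-b}$. So $\tilde B$ is Hilbert--Schmidt.

Query $\xi=Sg$ with fresh white noise $g$. Its covariance $S^2$ is compact. The vector $S^{-1}B\xi=\tilde Bg$ certifies $\|P_n^\perp\tilde B\|_{HS}$, and for $n\ge N_b$,
\[
\|P_n^\perp BP_n^\perp\|_2\le\|P_n^\perp B_0\|_{HS}+2\|P_n^\perp E\|_{HS}\le2\|P_n^\perp\tilde B\|_{HS}+4^{-b}.
\]
Apply Proposition~\ref{prop:reduce} with $c_0=2$.
\end{proof}

\subsection{Sketches That Are Almost Measures}

To go below $s=d/2$ we use isotropic sketches in which most coordinates are small and a few are very large. For $w>0$, let $\mathrm{NIG}(w)$ be the symmetric normal inverse Gaussian law~\cite{BN} with characteristic function $e^{-\psi_w}$, where
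\[
\psi_w(\theta)=w\sqrt{w^2+\theta^2}-w^2=\frac{w\theta^2}{w+\sqrt{w^2+\theta^2}}.
\]
It has mean $0$ and variance $1$ for every $w$. The function $\psi_w$ is even and convex, and
\begin{equation}\label{eq:psi}
\tfrac13\min\{\theta^2,w|\theta|\}\le\psi_w(\theta)\le\min\{\theta^2/2,w|\theta|\}.
\end{equation}

A product with such coordinates measures the small entries of each row in $\ell^2$, as a Gaussian sketch does. It measures the large entries in a weighted $\ell^1$ norm, as Indyk's Cauchy sketch does~\cite{Indyk}. Algorithm~\ref{alg:nig} feeds these measurements back as weights. This amounts to a power iteration on the absolute values of the large entries.

\begin{algorithm}
\caption{Adaptively Weighted Isotropic Sketching}\label{alg:nig}
\textbf{Input:} symmetric Hilbert--Schmidt operator $B$, number of rounds $R$\\
\textbf{Output:} the products, and the sequences $Y^{(1)},\dots,Y^{(R)}$
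\begin{algorithmic}[1]
\State $w_i^{(1)}\gets1/i$ for all $i$
\For{$t=1,\dots,R$}
\State Query $2R$ independent sketches $\xi$ with independent coordinates $\xi_i\sim\mathrm{NIG}(w_i^{(t)})$
\State $Y_i^{(t)}\gets$ the largest of the $2R$ values $|(B\xi)_i|$
\State $w_i^{(t+1)}\gets1/i+i^{3/R}\,Y_i^{(t)}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:nig}
Let $\alpha>0$, and let $R\ge6$ be an integer with $3/R<\alpha$. Every sketch used by Algorithm~\ref{alg:nig} satisfies
\begin{equation}\label{eq:l1}
\sum_{i\ge1}i^{-1/2-\alpha}|\xi_i|<\infty\quad\text{almost surely},
\end{equation}
and its $2R^2$ queries certify $\|P_n^\perp BP_n^\perp\|_2$. Consequently, the sketches satisfying~\eqref{eq:l1} are sufficient.
\end{theorem}

White noise satisfies~\eqref{eq:l1} only for $\alpha>1/2$.

\begin{proof}
\underline{Step 1: Regularity.}
Each sketch is isotropic given the past, so $Y^{(t)}\in\ell^2$ almost surely. For $X\sim\mathrm{NIG}(w)$,
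\[
\E[|X|]=\frac2\pi\int_0^\infty\frac{1-e^{-\psi_w(\theta)}}{\theta^2}\,\mathrm d\theta\le\frac2\pi\int_0^\infty\min\Big\{\frac12,\frac w\theta,\frac1{\theta^2}\Big\}\mathrm d\theta .
\]
If $w\le1$, splitting the integral at $w$ and $1/w$ bounds this by $2w\log(e/w)$. If $w\ge1$, then $\E[|X|]\le1\le w$. Since $w_i^{(t)}\ge1/i$, the sum in~\eqref{eq:l1} has conditional expectation at most $2\sum_ii^{-1/2-\alpha}\log(ei)\,w_i^{(t)}$. This is finite by Cauchy--Schwarz, because $3/R<\alpha$.

\medskip\noindent\underline{Step 2: What one round measures.}
Condition on the past and drop the superscript $t$. If row $i$ of $B$ vanishes, put $u_i=0$. Otherwise, let $u_i>0$ be the unique solution of
\[
\sum_j\psi_{w_j}(B_{ij}/u_i)=1 .
\]
By~\eqref{eq:psi}, $u_i^2\le\frac12\sum_jB_{ij}^2$, so $u\in\ell^2$. By convexity, the characteristic function of $(B\xi)_i/u_i$ is at most $e^{-|\theta|}$ for $|\theta|\ge1$. Fourier inversion bounds its density by $(1+e^{-1})/\pi<1/2$. Hence
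\begin{equation}\label{eq:smallball}
\Prob\big(|(B\xi)_i|<\lambda u_i\big)\le\lambda\qquad(\lambda>0).
\end{equation}
Call the pair $(i,j)$ \emph{small} in this round if $|B_{ij}|\le u_iw_j$, and \emph{large} otherwise. The lower bound in~\eqref{eq:psi} gives
\begin{equation}\label{eq:split}
\sum_{j:\,(i,j)\text{ small}}B_{ij}^2\le3u_i^2,\qquad\sum_{j:\,(i,j)\text{ large}}|B_{ij}|w_j\le3u_i .
\end{equation}

Let $B'$ keep the entry $B_{ij}$ if both $(i,j)$ and $(j,i)$ are large in every round, and let it be zero elsewhere. Then $B'$ is symmetric.

\medskip\noindent\underline{Step 3: Bounding $B-B'$.}
By~\eqref{eq:split} and symmetry,
\[
\|P_n^\perp(B-B')P_n^\perp\|_{HS}^2\le6\sum_{t=1}^R\|P_n^\perp u^{(t)}\|^2 .
\]
Each term on the right is certified by a product from round $t$, using~\eqref{eq:smallball} and Lemma~\ref{lem:cert}.

\medskip\noindent\underline{Step 4: Bounding $B'$.}
Let $\lambda=\delta/(2R)$. By~\eqref{eq:smallball} and independence within a round,
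\[
\Prob\big(Y_i^{(t)}<\lambda i^{-1/R}u_i^{(t)}\big)\le(\lambda i^{-1/R})^{2R}\le\lambda i^{-2}.
\]
So with probability at least $1-\delta$ we have, for all $i$ and $t$,
\[
u_i^{(t)}\le\lambda^{-1}i^{1/R}Y_i^{(t)}\le\lambda^{-1}i^{-2/R}w_i^{(t+1)} .
\]
Let $h_i=\prod_{t=1}^R(w_i^{(t)})^{1/R}$. H\"older's inequality and~\eqref{eq:split} give
\[
\sum_j|B'_{ij}|h_j\le\prod_{t=1}^R\Big(\sum_j|B'_{ij}|w_j^{(t)}\Big)^{1/R}\le\frac3\lambda\,i^{-2/R}\Big(\frac{w_i^{(R+1)}}{w_i^{(1)}}\Big)^{1/R}h_i .
\]
As $R\ge6$, we have $w_i^{(R+1)}/w_i^{(1)}\le(1+\|Y^{(R)}\|)\,i^{3/2}$. The Schur test states that a symmetric matrix $K$ with $\sum_j|K_{ij}|h_j\le\beta h_i$ for some positive weights $h$ has $\|K\|_2\le\beta$. Applied to the indices $i,j>n$, it gives
\[
\|P_n^\perp B'P_n^\perp\|_2\le\frac3\lambda\big(1+\|Y^{(R)}\|\big)\,n^{-1/(2R)} .
\]
The right-hand side is known to the algorithm and tends to $0$. Together with Step 3, this certifies $\|P_n^\perp BP_n^\perp\|_2$. The last claim follows from Proposition~\ref{prop:reduce}.
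\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev} for $s>s_*$]
Suppose first that $s>d/2$. For white noise $g$, the field $(1-\Delta)^{-s/2}g$ is Gaussian with constant finite variance, so it lies in $L^q$ almost surely. Theorem~\ref{thm:kpu} applies.

Otherwise $s>d/q'$, where $1/q+1/q'=1$. Choose $0<\beta<\min\{1,s-d/q'\}$, so that $W^{s,q'}$ embeds in the H\"older space $C^\beta$. Let $(e_i)$ be the Haar basis, ordered by scale. For $i\ge2$, the function $e_i$ has mean zero, has $L^1$ norm $O(i^{-1/2})$, and is supported on a cube of side $O(i^{-1/d})$. Therefore $|\langle e_i,f\rangle|\le O(i^{-1/2-\beta/d})\|f\|_{C^\beta}$, and by duality
\[
\|e_i\|_{W^{-s,q}}=O(i^{-1/2-\beta/d}).
\]
If $\xi$ satisfies~\eqref{eq:l1} with $\alpha=\beta/d$, then $\sum_i\xi_ie_i$ converges absolutely in $W^{-s,q}$ and represents $\xi$. Apply Theorem~\ref{thm:nig}.
\end{proof}

\subsection{A Note on the Non-Adaptive Case}

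The gain for $q<2$ is not available to the randomised SVD itself, even with dependent sketches.

\begin{proposition}\label{prop:nonadaptive}
Let $1<q<\infty$ and $s\le d/2$. For any $\ell$ and any joint law of $\ell$ sketches with values in $W^{-s,q}(\mathbb T^d)$, Algorithm~\ref{alg:rsvd} fails on every $\mathcal A_\rho$.
\end{proposition}

\begin{proof}
Let $K_j$ be the real Littlewood--Paley kernels. They have frequencies of order $2^j$ and $\|K_j\|_{L^2}\asymp2^{jd/2}$. For $\omega\in W^{-d/2,q}$, the square function $(\sum_j2^{-jd}|K_j*\omega|^2)^{1/2}$ lies in $L^q$, so it is finite almost everywhere. By Fubini's theorem there is a point $x$ such that the unit vectors $v_j=K_j(x-\cdot)/\|K_j\|_{L^2}$ satisfy $\xi_t(v_j)\to0$ almost surely for all $t\le\ell$.

Work in the real trigonometric basis. Choose $r$ so that $P_r$ is injective on the span $\mathcal X$ of the sketches with probability at least $1-\delta/2$. On this event, $|\xi(v_j)|\le o(1)\|P_r\xi\|$ uniformly over $\xi\in\mathcal X$ as $j\to\infty$.

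For large $j$ we have $P_rv_j=0$. Let $A=\rho_1(v_jv_j^T+\epsilon P_r)$, where $\epsilon>0$ is fixed and so small that $A\in\mathcal A_\rho$ and $\epsilon r\le\delta$. The range of $Q$ consists of the vectors $\xi(v_j)v_j+\epsilon P_r\xi$ with $\xi\in\mathcal X$. So on the event above $\|Q^Tv_j\|\to0$, and
\[
\|A-QQ^TA\|_2\ge\rho_1\|v_j-QQ^Tv_j\|\longrightarrow\rho_1=\|A\|_2 .
\]
A sufficiently large $j$ gives~\eqref{eq:fail}.
\end{proof}

\section{Conclusions}

The step outside the Hilbert space taken in~\cite{KPU,LDW} cannot be undone if the guarantee is to hold for every target. Sketches in $\Hi$, or with any fixed rate of covariance decay, need prior information about the target, and positive bounds on its singular values do not supply it. Among Hilbert spaces of sketches, white noise is already optimal. Adaptivity does help in two ways: it makes compact covariances sufficient, and for $1<q<2$ it lowers the Sobolev threshold from $d/2$ to $d(1-1/q)$.

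The exact arithmetic in our model strengthens the lower bounds. It also means that the algorithms of Section~4 establish sharpness and are not proposed as numerical methods.

Two questions remain. We have not decided whether finite signed measures, the endpoint $q=1$, $s=0$, are sufficient. Also, the number of rounds in Algorithm~\ref{alg:nig} grows like $1/(s-s_*)$, and we do not know the least number of rounds needed near the threshold.

\section*{Tool and Computational Resource Disclosure}

This paper, including its proofs, was produced by Claude (Anthropic). No step relies on numerical computation.

\end{document}
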